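# Counting Edge Labels: A Tight Rank–Size Trade-off for Deep Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

One full-rank attention head finds nearest neighbors in $\mathbb{R}^d$ at every context length. Amsel, Yehudai and Bruna conjectured that no multilayer transformer with heads of rank $r<d$ can do the same. By treating attention scores as edge labels and counting them at each vertex, we show that the smallest rank-$r$ softmax transformer with mean squared error $\varepsilon$ has size between $(1/\varepsilon)^{\Omega(d/r)}$ and $(d/\varepsilon)^{O(d/r)}$. For polynomial size and inverse-polynomial error, the conjecture is therefore true when $r=o(d)$ and false when $r=\Omega(d)$.

## 1 Introduction

A growing literature asks which functions transformers can represent, *e.g.*, Bhojanapalli et al. (2020), Sanford et al. (2023), Chen et al. (2024), Alman & Yu (2025). A transformer layer passes messages on a directed graph of tokens in two stages: (i) each head scores every edge by the inner product of a query and a key, and averages the incoming values with softmax weights, and (ii) a feed-forward network merges these averages into the state of the token. The dimension $r$ of the queries and keys is called the *rank*.

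Amsel et al. (2024) studied the role of the rank through nearest-neighbor search on the sphere in $\mathbb{R}^d$. A single head of rank $d$ solves this task. They proved that one layer of low-rank heads needs exponentially many heads to solve it accurately, and that a second layer removes the obstacle for short contexts. They conjectured that no fixed multilayer transformer of rank $r<d$ approximates the target at *all* context lengths.

We settle this question by determining the size that such a transformer needs. Our tool has a parallel in edGNN (Jaume et al., 2019), a network for directed labeled graphs. There, edge embeddings are chosen so that their sum determines how many incident edges carry each label. These counts are then absorbed into the label of the vertex, and the edge labels can be discarded. Both halves of this idea have analogues here. For the upper bound, low-rank heads recover the counts of suitably designed edge labels, and the counts determine the output of a full-rank head. For the lower bound, everything that a token receives over all layers is absorbed into one short vertex label.

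## 2 Theoretical framework

### 2.1 Notation and setup

Throughout, $d\ge3$ and $1\le r\le d$. Norms are Euclidean and $\log$ has base two. The letters $c,C$ and the notation $O(\cdot)$ stand for positive absolute constants.

An input consists of $N$ *context tokens* carrying points $X=(x_1,\dots,x_N)$ and $M$ *query tokens* carrying points $y_1,\dots,y_M$. All points lie in the unit ball of $\mathbb{R}^d$. A token $v$ attends to a nonempty set $\mathcal N(v)$ of tokens. We consider two patterns.

- **Causal.** There is one query token. It attends to the whole context and possibly to itself. Context tokens attend only to context tokens, under any mask. This covers decoders and cross-attention.
- **Unmasked.** There are $M=N$ query tokens, and every token attends to every token.

Our lower bounds leave out the case of a lone query that is visible to the context. Such a query can be copied to every context token, which can then compute its own score.

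#### 2.1.1 The nearest-neighbor target

The target, and the full-rank head with inverse temperature $\beta$, are

$$
\mathrm{NN}(X,y)=\operatorname*{argmin}_{x\in\{x_1,\dots,x_N\}}\|x-y\|,
\qquad
\mathrm{Att}_\beta(X,y)=\frac{\sum_i e^{\beta\langle x_i,y\rangle}x_i}{\sum_i e^{\beta\langle x_i,y\rangle}}. \tag{1}
$$

Let all points be independent and uniform on the unit sphere. The *error at length $N$* of a model with outputs $\mathrm{out}_j$ is

$$
\frac1M\sum_{j=1}^M\mathbb E\,\|\mathrm{out}_j-\mathrm{NN}(X,y_j)\|^2 .
$$

### 2.2 Transformers of rank $r$

A transformer with $T$ layers, $H$ heads and width $m\ge d$ keeps a state $f^{(t)}(v)\in\mathbb{R}^m$ at each token. The initial state is any measurable function of the token's point, its role (context or query) and its position. Layer $t$ computes

$$
o_h(v)=\frac{\sum_{u\in\mathcal N(v)}e^{\langle q(v),k(u)\rangle}\,w(u)}{\sum_{u\in\mathcal N(v)}e^{\langle q(v),k(u)\rangle}},
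\qquad
f^{(t)}(v)=U^{(t)}\big(f^{(t-1)}(v),o_1(v),\dots,o_H(v)\big). \tag{2}
$$

The maps $q,k:\mathbb{R}^m\to\mathbb{R}^r$ and $w:\mathbb{R}^m\to\mathbb{R}^m$ depend on $(t,h)$ and are applied to the states $f^{(t-1)}$. They need not be linear. A query token outputs the first $d$ coordinates of its final state.

**Definition 2.1.** For $S\ge d$, a transformer is *$S$-bounded* if

- $T\le S$, and $\|q\|,\|k\|\le S$ on all inputs;
- $H$, $m$, the norms $\|w\|$ on all inputs, and the Lipschitz constants of $q,k,w,U^{(t)}$ are at most $2^S$.

Its *size* is the least integer $S$ such that it is $S$-bounded and $H,m\le S$.

For example, take a standard ReLU transformer with $P$ parameters of magnitude at most $P$. If it applies layer normalization, with a fixed stabilizing constant, before each attention layer, then its size is $P^{O(1)}$.

#### 2.2.1 Attention scores as edge labels

**Theorem 2.1 (Simulation).** Let $\beta\ge1$ and $0<\delta\le1/2$. There is a rank-$r$ transformer, made of one attention layer between two ReLU networks, such that

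$$
\|\mathrm{out}_j-\mathrm{Att}_\beta(X,y_j)\|\le\delta
$$

for all $N$, all inputs and all $j$. Its size and its number of parameters are at most $(d\beta/\delta)^{Cd/r}$. This holds for every pattern in which each query token attends to the whole context and to at most $N$ other tokens.

The proof packs about $d/r$ rounded coordinates into each coordinate of a key. The score of an edge becomes an integer label, one digit of which is the full inner product. Heads at different temperatures then give linearly independent embeddings of the labels, in place of the one-hot embeddings of edGNN. The packing is Kronecker substitution, and related packings reduce the dimension of the orthogonal vectors problem (Williams, 2018; Chen, 2018).

**Theorem 2.2 (Lower bound at any depth).** Suppose that an $S$-bounded rank-$r$ transformer, causal or unmasked, has error at most $\varepsilon\in(0,1)$ at some length $N\le\frac1{20}(36\varepsilon)^{-(d-1)/2}$. Then

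$$
Hm\,\big(S+\log(1/\varepsilon)\big)^{Cr}\ \ge\ N. \tag{3}
$$

Here rounded moments of the keys take the place of label counts. They arise from the Taylor expansion that underlies the fast Gauss transform (Greengard & Strain, 1991) and fast attention (Alman & Song, 2023). The theorem concerns a single length, so it applies even when the weights depend on $N$.

#### 2.2.2 The rank–size trade-off

**Theorem 2.3 (Main result).** Fix either pattern and let $0<\varepsilon\le1/100$. Let $S^*$ be the least size of a rank-$r$ transformer whose error is at most $\varepsilon$ at every length. Then

$$
(1/\varepsilon)^{cd/r}\ \le\ S^*\ \le\ (d/\varepsilon)^{Cd/r}. \tag{4}
$$

In particular, if also $\varepsilon\le1/d$, then $S^*=(1/\varepsilon)^{\Theta(d/r)}$.

Approximation is essential in Theorem 2.1. An exact simulation fails as soon as one dimension is missing, however large the weights are.

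**Theorem 2.4 (No exact simulation).** Let $\beta>0$, $n\ge1$ and $N=\binom{d+n}{d}-1$. Consider a causal rank-$r$ transformer whose maps, including the initial one, are $C^\infty$. If it outputs exactly $\mathrm{Att}_\beta(X,y)$ on all inputs of length $N$, then

$$
TH(m+1)\binom{r+n-1}{r}\ \ge\ \binom{d+n}{d}-1 . \tag{5}
$$

Hence, for $r<d$, no fixed $T,H,m$ suffice for all lengths.

The proof counts Taylor coefficients, as in the classical argument of Hilbert on superpositions of analytic functions. All proofs are in the Appendix.

## 3 Comparison

### 3.1 Baselines

The closest results are the one-layer lower bounds and the short-context construction of Amsel et al. (2024). The communication bounds of Sanford et al. (2023) for one layer, and of Chen et al. (2024) for decoders of constant depth, constrain the total dimension over all heads. They do not separate a few large heads from many small ones. Alman & Yu (2025) show that subquadratic architectures fail at similarity search, assuming the strong exponential time hypothesis. Our results are unconditional.

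### 3.2 Results and discussion

Table 1 lists the consequences. The conjecture fails as stated: rank $\lceil d/100\rceil$, for instance, suffices at all lengths with polynomial size. It holds for polynomial-size transformers once the rank is sublinear and the error is inverse-polynomial. At constant error with $r=o(d/\log d)$, Eq. (3) shows that polynomially many layers still leave $Hm$ exponential in $d$.

**Table 1:** Cost of nearest-neighbor search at all context lengths, for large $d$.

| Error | Rank | Conclusion | Theorem |
|---|---|---|---|
| $d^{-O(1)}$ | $r=\Omega(d)$ | polynomial size suffices | 2.3 |
| $d^{-\Omega(1)}$ | $r=o(d)$ | superpolynomial size is needed | 2.3 |
| $\varepsilon\le1/d$ | any | size is $(1/\varepsilon)^{\Theta(d/r)}$ | 2.3 |
| $1/100$ | $r=o(d/\log d)$ | $Hm\ge2^{\Omega(d)}$ if $d^{O(1)}$-bounded | 2.2 |

The upper bound in Eq. (4) uses one attention layer. Thus, for $\varepsilon\le1/d$, further attention layers can only improve the constant in the exponent.

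Three limitations remain. At constant error, the exponents in Eq. (4) differ by a factor of $\log d$. Our notion of size charges for the norms of queries and keys, so Theorem 2.2 does not cover hardmax attention. Finally, the simulation needs feed-forward networks and a number of bits of precision polynomial in its size. We do not know whether a low-precision or attention-only simulation exists.

## 4 Appendix

### 4.1 Proof of Theorem 2.1

Set

$$
\ell=\lceil d/r\rceil,\qquad Q=\lceil24\beta d/\delta\rceil,\qquad R=2dQ^2+1,\qquad D=R^{2\ell}.
$$

Then $\beta d/\delta\le D\le(d\beta/\delta)^{O(d/r)}$, so it suffices to reach size $D^{O(1)}$.

**Step 1: continuous rounding.** A ReLU network cannot round every point to a grid, so we use $d+1$ shifted grids. Let $\lambda=1/(3(d+1))$. For $s\in\{0,\dots,d\}$, let $I_s=\mathbb Z+(3s\lambda,\,3s\lambda+\lambda)$, and define $a_s(x)\in[-Q,Q]^d$ by

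$$
a_s(x)_i=-Q+\sum_{n=-Q}^{Q-1}\mathrm{clip}_{[0,1]}\Big(\frac{Qx^{(i)}-n-3s\lambda}{\lambda}\Big),
$$

where $x^{(i)}$ is the $i$-th coordinate of $x$. This number is within $1$ of $Qx^{(i)}$, and it is an integer unless $Qx^{(i)}\in I_s$. Put

$$
g_s(x)=\min\Big(1,\ \min_i\frac{\mathrm{dist}(Qx^{(i)},I_s)}{\lambda}\Big),
\qquad
\omega_s=\min\Big(1,\sum_{s'\le s}g_{s'}\Big)-\min\Big(1,\sum_{s'<s}g_{s'}\Big).
$$

The open $\lambda$-neighborhoods of the $d+1$ sets $I_s$ are disjoint. As there are only $d$ coordinates, some $s$ has $g_s(x)=1$. Hence the weights $\omega_s(x)$ are nonnegative and sum to one. If $\omega_s(x)>0$, then $g_s(x)>0$ and $a_s(x)\in\mathbb Z^d$. ReLU networks with $(dQ)^{O(1)}$ units compute all these functions exactly.

For all shifts $s,s'$ and all $x,y$ in the unit ball,

$$
\beta\,\Big|\frac{\langle a_s(x),a_{s'}(y)\rangle}{Q^2}-\langle x,y\rangle\Big|
\le\beta\Big(\frac{2\sqrt d}{Q}+\frac d{Q^2}\Big)\le\frac\delta8 . \tag{6}
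$$

**Step 2: edge labels.** Pad the vectors $a_s$ with zeros, and index their coordinates by $(b,j)$ with $1\le b\le r$ and $0\le j<\ell$. Define keys and queries in $\mathbb{R}^r$ by

$$
k_s(x)_b=\sum_j a_s(x)_{b,j}R^{j},\qquad q_{s'}(y)_b=\sum_j a_{s'}(y)_{b,j}R^{\ell-1-j}.
$$

Their norms are at most $D$. Expanding the product gives

$$
\langle q_{s'}(y),k_s(x)\rangle=\sum_{n=0}^{2\ell-2}\gamma_nR^n,\qquad |\gamma_n|\le dQ^2,\qquad \gamma_{\ell-1}=\langle a_s(x),a_{s'}(y)\rangle .
$$

In particular, this number always lies in $[-D,D]$.

Every integer $e$ has a unique base-$R$ expansion with digits in $\{-dQ^2,\dots,dQ^2\}$. Let $\gamma(e)$ be its digit at position $\ell-1$, and set $\kappa(e)=\exp(\beta\gamma(e)/Q^2)\le\exp(\beta d)$.

Fix a query token with point $y$ and neighborhood $\mathcal N$, so that $N\le|\mathcal N|\le2N$. For a token $u$ with point $x$, let $w_s(u)=\omega_s(x)(1,x)$ if $u$ is a context token, and $w_s(u)=0$ otherwise. For each pair $(s,s')$, label the edge from $u$ by $e_u=\langle q_{s'}(y),k_s(x)\rangle$. Define the weighted label counts

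$$
n_{s,s'}(e)=\frac1{|\mathcal N|}\sum_{u\in\mathcal N:\ e_u=e}w_s(u),\qquad e\in\{-D,\dots,D\}.
$$

If $\omega_{s'}(y)>0$, every $u$ with $w_s(u)\ne0$ has an integer label, and $\gamma(e_u)=\langle a_s(x),a_{s'}(y)\rangle$. Therefore

$$
(P_0,P_1):=\sum_{s,s'}\omega_{s'}(y)\sum_e\kappa(e)\,n_{s,s'}(e)=\frac1{|\mathcal N|}\sum_{i=1}^N\tilde\kappa_i\,(1,x_i), \tag{7}
$$

where

$$
\tilde\kappa_i=\sum_{s,s'}\omega_s(x_i)\,\omega_{s'}(y)\exp\big(\beta\langle a_s(x_i),a_{s'}(y)\rangle/Q^2\big).
$$

By Eq. (6), $\tilde\kappa_i$ is within a factor $\exp(\delta/8)$ of $\exp(\beta\langle x_i,y\rangle)$. It follows that

$$
\|P_1/P_0-\mathrm{Att}_\beta(X,y)\|\le\exp(\delta/4)-1\le\delta/2,
\qquad \tfrac12\exp(-\beta-1)\le P_0\le\exp(\beta+1). \tag{8}
$$

It remains to compute $P_1/P_0$ to within $\delta/2$.

**Step 3: recovering the counts.** Fix $(s,s')$ and let $Z(\tau)=|\mathcal N|^{-1}\sum_u\exp(\tau e_u)$. Write $[w]_\tau$ for the output of the head with query $\tau q_{s'}$, key $k_s$ and value $w$. If $\omega_{s'}(y)>0$, then

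$$
Z(\tau)\,[w_s]_\tau=\sum_{e=-D}^{D}\exp(\tau e)\,n_{s,s'}(e).
$$

After multiplication by $z^D$, the right-hand side is a polynomial of degree at most $2D$ in $z=\exp(\tau)$. Take $\tau_j=j/(16D^2)$ for $0\le j\le2D$. The nodes $z_j=\exp(\tau_j)$ lie in $[1,2]$, are at least $1/(16D^2)$ apart, and satisfy $z_j^D\le2$. Lagrange interpolation gives input-independent constants $\alpha_{e,j}$ with

$$
n_{s,s'}(e)=\sum_{j=0}^{2D}\alpha_{e,j}\,Z(\tau_j)\,[w_s]_{\tau_j},\qquad|\alpha_{e,j}|\le2\,(48D^2)^{2D}. \tag{9}
$$

If $\omega_{s'}(y)=0$, Eq. (9) may fail. Its right-hand side is still bounded by $2^{O(D\log D)}$, and it is multiplied by zero in Eq. (7). We may therefore substitute it for every pair $(s,s')$.

**Step 4: recovering the normalizers.** A head does not return $Z(\tau)$. We obtain it by thermodynamic integration (see Gelman & Meng, 1998). Heads that use the keys as values give

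$$
\psi(\tau):=Z'(\tau)/Z(\tau)=\langle q_{s'}(y),[k_s]_\tau\rangle .
$$

For complex $|\tau|\le1/(2D)$, we have $|Z(\tau)-1|\le0.65$ and $|Z'(\tau)|\le1.65D$. Thus $\psi$ is analytic there and $|\psi|\le5D$. Cauchy's estimate yields $|\psi^{(J)}|/J!\le5D(4D)^J$ on $[0,1/(8D)]$.

Interpolate $\psi$ at $J$ equally spaced nodes of this interval, including its endpoints. The error on the interval is at most $5D\,2^{-J}$. Now integrate from $0$ to $\tau_j$ and use $Z(0)=1$. This expresses $\ln Z(\tau_j)$, to within $2^{-J}$, as a fixed linear combination of the $J$ sampled values, with coefficients of magnitude at most $J^J$.

Since $|\ln Z(\tau_j)|\le1/8$, the Taylor polynomial of $\exp$ of degree $J$ then gives $Z(\tau_j)$ to within $2^{2-J}$. By Eqs. (7) and (9), the resulting error in $(P_0,P_1)$ is at most $2^{O(D\log D)-J}$.

Take $J=CD^2$ for a large integer $C$. By Eq. (8), the computed quotient is within $\delta/8$ of $P_1/P_0$, and the computed denominator lies in $[\exp(-\beta-2),\exp(\beta+2)]$. To divide by it, rescale it to a number $a\in[\exp(-2\beta-4),1]$ and use

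$$
\prod_{i=0}^{J-1}\big(1+(1-a)^{2^i}\big)=\frac{1-(1-a)^{2^J}}{a}.
$$

This adds an error of at most $\delta/8$.

**Step 5: implementation.** We use one head for each pair of shifts, each temperature and each value coordinate. This makes $D^{O(1)}$ heads with scalar values. Their queries, keys and values are linear functions of the initial state.

The computation after the heads is a fixed program of $p=D^{O(1)}$ additions and multiplications. Its inputs are the head outputs and the quantities $q_{s'}(y)$ and $\omega_{s'}(y)$. All its constants and intermediate values are bounded by some $B=2^{D^{O(1)}}$, independently of $N$. If each input and each operation is perturbed by at most $\zeta$, induction bounds the final error in each coordinate by $(5B)^p\zeta$, provided that this number is at most one. So some $\zeta=2^{-D^{O(1)}}$ keeps the additional error below $\delta/4$.

Yarotsky (2017, Proposition 3) approximates multiplication on $[-1,1]^2$ to within $\zeta'\in(0,1)$ by a ReLU network with $O(1+\log(1/\zeta'))$ weights, each of magnitude $O(1)$. After rescaling, this implements each multiplication to accuracy $\zeta$ with $D^{O(1)}$ weights. Large constants are produced by repeated doubling.

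The first network computes keys and queries exactly, and it computes the coordinates of $w_s$ to accuracy $\zeta$ in the same way. Heads take convex combinations, so they do not enlarge this error. Both networks have $D^{O(1)}$ bounded weights, and hence Lipschitz constants at most $2^{D^{O(1)}}$. The total error is at most $\delta/2+\delta/8+\delta/8+\delta/4=\delta$. ∎

### 4.2 Spherical caps

Let $x$ be uniform on the sphere and let $y$ be a unit vector. The variable $1-\langle x,y\rangle=\|x-y\|^2/2$ has density $\varphi(t)\propto(t(2-t))^{(d-3)/2}$ on $(0,2)$. Let $F$ be its distribution function. For $0<t\le u<2$,

$$
\frac{\varphi(u)}{\varphi(t)}\le\Big(\frac ut\Big)^{d/2},\qquad
\frac{\varphi(t)}{F(t)}\le\frac dt,\qquad
\Big(\frac t2\Big)^d\le F(t)\le(2t)^{(d-1)/2}. \tag{10}
$$

The first inequality is immediate. It implies $F(t)\ge\varphi(t)\,t/(d/2+1)$, which gives the second. Integrating the second from $t$ to $2$ gives the lower bound on $F$. The upper bound is trivial for $t>1$. For $t\le1$, apply $z\le z(2-z)\le2z$ to the two integrals in $F(t)/F(1)$.

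### 4.3 Proof of Theorem 2.2

We first absorb all incoming edges of the query tokens into one label $\sigma$.

**Lemma 4.1.** Fix an $S$-bounded rank-$r$ transformer, a pattern, a length $N$ and $\delta\in(0,1)$. There are a finite set $\Sigma$, a map $\sigma$ from inputs to $\Sigma$, and functions $g_{\sigma,j}$ such that

$$
\log|\Sigma|\le Hm\,(S+\log(1/\delta))^{O(r)}
\qquad\text{and}\qquad
\|\mathrm{out}_j-g_{\sigma,j}(y_j)\|\le\delta
$$

for all inputs and all $j$. In the causal pattern, $\sigma$ depends only on $X$.

*Proof.* Compose $q,k,w$ with projections onto balls, so that their norm bounds hold on all of $\mathbb{R}^m$. This changes neither the computation nor the Lipschitz bounds.

Let $A$ be the set of context tokens in the causal pattern, and the set of all tokens in the unmasked pattern. For a given input, layer and head, freeze the true keys and values of $A$ and put

$$
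G(z)=\frac1{|A|}\sum_{u\in A}e^{\langle z,k(u)\rangle}\,(1,w(u)),\qquad z\in\mathbb{R}^r. \tag{11}
$$

At a query token with state $f$, the head returns $b/a$, where

$$
(a,b)=G(q(f))+\chi\,e^{\langle q(f),k(f)\rangle}(1,w(f)). \tag{12}
$$

Here $\chi=1/|A|$ if the pattern is causal and the query attends to itself, and $\chi=0$ otherwise.

For every $f$, the pair $(a,b)$ lies in the convex set $\{a\ge e^{-S^2},\ \|b\|\le2^{S+1}e^{S^2}\}$. Insert a projection onto this set before the division. The division then becomes a $2^{O(S^2)}$-Lipschitz map on all of $\mathbb{R}^{1+m}$. The function $G$ is $2^{O(S^2)}$-Lipschitz on $\|z\|\le S$. Hence, with the functions $G$ frozen, layer $t$ acts on a query state by a $2^{O(S^2)}$-Lipschitz map $\Phi_t$.

Let $K\ge6S^2$ be an integer. For each multi-index $\alpha\in\mathbb N^r$ with $|\alpha|\le K$, let $\mu_\alpha$ be the vector

$$
\frac1{|A|}\sum_{u\in A}k(u)^\alpha\,(1,w(u))
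$$

with every coordinate rounded to a multiple of $2^{-K}$. The label $\sigma$ lists these vectors for all layers and heads. It determines $\tilde G(z)=\sum_{|\alpha|\le K}z^\alpha\mu_\alpha/\alpha!$.

On $[-S^2,S^2]$, the Taylor polynomial of $\exp$ of degree $K$ has error at most $e^{S^2}2^{-K}$. For $\|z\|\le S$, we also have $\sum_\alpha|z^\alpha|/\alpha!\le e^{\sqrt rS}\le e^{S^2}$. Thus $\|G-\tilde G\|\le2^{O(S^2)-K}$ on this ball.

Replacing each $G$ by $\tilde G$ gives maps $\tilde\Phi_t$ that depend only on $\sigma$ and differ from $\Phi_t$ by at most $2^{O(S^2)-K}$ everywhere. Define $g_{\sigma,j}$ by applying these maps to the initial state of query $j$ and reading the output coordinates. As the $\Phi_t$ are $2^{O(S^2)}$-Lipschitz and $T\le S$, the final error is at most $2^{O(S^3)-K}$. Choose $K=\lceil CS^3+\log(1/\delta)\rceil$.

The label consists of at most $TH(m+1)(K+1)^r$ numbers. Each has magnitude at most $S^K2^S+1$ and so takes $O(K\log S)$ bits, which gives the bound on $|\Sigma|$. In the causal pattern, the states of $A$ do not depend on the query. ∎

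We now show that the label must be long. Eq. (3) is trivial for $N=1$, so let $N\ge2$. Apply the lemma with $\delta=\sqrt\varepsilon$, and write $L=\log|\Sigma|$ and $\rho=3\sqrt\varepsilon$.

Call query $j$ a *success* if $\|g_{\sigma,j}(y_j)-\mathrm{NN}(X,y_j)\|\le\rho$. By Markov's inequality, the expected fraction of successes is at least $3/4$.

A ball of radius $\rho$ meets the sphere in a set of diameter at most $2\rho$. By Eq. (10), this set has measure at most

$$
F(2\rho^2)\le p:=(36\varepsilon)^{(d-1)/2}.
$$

The hypothesis of the theorem says that $Np\le1/20$.

Let $\mathrm{cap}(x)$ be the cap of measure $2/N$ centered at $x$. For each *fixed* $\sigma\in\Sigma$ and uniform $y$, define

$$
\begin{aligned}
\pi_\sigma(X)&=\frac1M\sum_j\Pr_y\big[\|g_{\sigma,j}(y)-\mathrm{NN}(X,y)\|\le\rho\big],\\
\xi_\sigma(x)&=\frac N{2M}\sum_j\Pr_y\big[y\in\mathrm{cap}(x),\ \|g_{\sigma,j}(y)-x\|\le\rho\big].
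\end{aligned}
$$

Then $0\le\xi_\sigma\le1$. Integrating over $x$ first gives $\mathbb E\,\xi_\sigma\le Np/2$.

If $y$ lies in the cap of some $x_i$, it also lies in the cap of its nearest neighbor. Hence

$$
\pi_\sigma(X)\le\Pr_y\Big[y\notin\bigcup_i\mathrm{cap}(x_i)\Big]+\frac2N\sum_i\xi_\sigma(x_i).
$$

The first term has expectation $(1-2/N)^N<0.14$. For the second, use $e^\xi\le1+2\xi$ on $[0,1]$, the independence of the $x_i$, and Jensen's inequality:

$$
\mathbb E\max_\sigma\sum_i\xi_\sigma(x_i)\le\ln\sum_\sigma\mathbb E\,e^{\sum_i\xi_\sigma(x_i)}\le L+N^2p .
$$

Therefore $\mathbb E\max_\sigma\pi_\sigma(X)\le0.24+2L/N$. In the causal pattern, the label depends only on $X$, so this bounds the probability of success.

In the unmasked pattern, condition on $X$. For each fixed $\sigma$, the fraction of successes is an average of $N$ independent indicators, and its mean is $\pi_\sigma(X)$. By Hoeffding's lemma, the expected maximum over $\sigma$ of its excess over this mean is at most $\sqrt{\ln|\Sigma|/(2N)}\le\sqrt{L/N}$.

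In both patterns,

$$
\frac34\le0.24+\frac{2L}N+\sqrt{\frac LN}.
$$

This forces $L\ge N/16$. Lemma 4.1 now gives Eq. (3), where the factor $16$ is absorbed into $C$ because $S\ge3$. ∎

### 4.4 Proof of Theorem 2.3

**Lower bound.** Let $S$ be the size, so that $Hm\le S^2$. For $\varepsilon\le1/100$ we have $36\varepsilon\le\varepsilon^{1/5}$, and hence $(36\varepsilon)^{-(d-1)/2}\ge\varepsilon^{-d/15}$. Theorem 2.2 at the largest admissible $N$ gives

$$
(S+\log(1/\varepsilon))^{O(r)}\ge\varepsilon^{-d/15}.
$$

If no $N\ge1$ is admissible, the right-hand side is below $20$ and the same inequality is trivial.

Put $\Lambda=(d/r)\log(1/\varepsilon)\ge\log(1/\varepsilon)$. Then $S\ge\max(3,\,2^{c'\Lambda}-\Lambda)$ for an absolute constant $c'>0$. This maximum is at least $2^{c\Lambda}$ for a sufficiently small absolute $c>0$.

**Upper bound.** We show that $\beta=Cd^2/\varepsilon^2$ gives

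$$
\mathbb E\,\|\mathrm{Att}_\beta(X,y)-\mathrm{NN}(X,y)\|^2\le\varepsilon/4\qquad\text{for every }N. \tag{13}
$$

Theorem 2.1 with $\delta=\sqrt\varepsilon/2$ and the triangle inequality in $L^2$ then finish the proof.

Fix $y$. Let $\Delta_i=1-\langle x_i,y\rangle$, let $i^*$ be the index of the nearest neighbor, and let $p_i$ be the softmax weights. Put $\eta=\varepsilon/64$.

If $\Delta_i\le\eta$, then $\|x_i-x_{i^*}\|^2\le4\|x_i-y\|^2\le8\eta$. By convexity,

$$
\|\mathrm{Att}_\beta-\mathrm{NN}\|^2\le8\eta+4W,\qquad W=\sum_{i\ne i^*,\ \Delta_i>\eta}p_i .
$$

Let $K$ be the number of indices with $\Delta_i\le\eta/2$. It is binomial with success probability $\mu=F(\eta/2)\ge(\eta/4)^d$.

If $K\ge1$, then $W\le(N/K)e^{-\beta\eta/2}$. Since $1/K\le2/(K+1)$ and $\mathbb E[1/(K+1)]\le1/((N+1)\mu)$,

$$
\mathbb E[W;\,K\ge1]\le2(4/\eta)^de^{-\beta\eta/2}.
$$

If $K=0$, we use $p_i\le e^{-\beta(\Delta_i-\Delta_{i^*})}$. For $N=1$ we have $W=0$. For $N\ge2$, summing over the ordered pairs $(i^*,i)$ gives

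$$
\mathbb E[W;\,K=0]\le N(N-1)\int_{\eta/2}^2\varphi(t)(1-F(t))^{N-2}\int_t^2\varphi(u)e^{-\beta(u-t)}\,du\,dt .
$$

By Eq. (10), $\varphi(u)\le\varphi(t)e^{d(u-t)/\eta}$ in this range. As $\beta\ge2d/\eta$, the inner integral is at most $2\varphi(t)/\beta$. Moreover, $\binom N2F^2(1-F)^{N-2}\le1$, because it is a binomial probability. Using Eq. (10) again,

$$
\mathbb E[W;\,K=0]\le\frac4\beta\int_{\eta/2}^2\frac{\varphi(t)^2}{F(t)^2}\,dt\le\frac{8d^2}{\beta\eta}.
$$

The left-hand side of Eq. (13) is therefore at most

$$
8\eta+8(4/\eta)^de^{-\beta\eta/2}+\frac{32d^2}{\beta\eta}.
$$

For a large absolute $C$, this is at most $\varepsilon/4$. ∎

### 4.5 Proof of Theorem 2.4

In the causal pattern, the functions $G$ of Eq. (11) depend only on $X$. For each layer and head, take the Taylor polynomial of $G$ of degree $n-1$, centered at the query vector that this head uses when $y=0$. Let $\theta(X)$ list all their coefficients. It has

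$$
p=TH(m+1)\binom{r+n-1}{r}
$$

coordinates. It lies in the open set $\Theta\subset\mathbb{R}^p$ on which the first component of each polynomial has a positive constant term.

Given any $\theta\in\Theta$, run the query token through the layers with the following change. In Eq. (12), replace $G(q(f(y)))$ by the corresponding polynomial evaluated at $q(f(y))-q(f(0))$, where $f(y)$ is the current state in this modified run. The result is smooth in $(\theta,y)$ near $\Theta\times\{0\}$.

For $\theta=\theta(X)$, the chain rule and induction on the layers show that the modified and true outputs have the same derivatives at $y=0$ up to order $n-1$. These derivatives are thus a fixed smooth function of $\theta(X)$.

By assumption, the true output is $\beta^{-1}\nabla\ln\mathcal M(y)$, where $\mathcal M(y)=\frac1N\sum_ie^{\beta\langle x_i,y\rangle}$ and $\mathcal M(0)=1$. Its derivatives at $0$ up to order $n-1$ determine, through a polynomial map, the moments

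$$
\mu(X)=\Big(\frac1N\sum_ix_i^\alpha\Big)_{1\le|\alpha|\le n}\in\mathbb{R}^N .
$$

So the range of $\mu$ is contained in a smooth image of $\Theta$.

This range has nonempty interior. A linear functional that annihilates the differential of $\mu$ at $X$ is a polynomial of degree at most $n$, without constant term, whose gradient vanishes at every $x_i$. Before any point is chosen, these polynomials form a space of dimension $N$. A nonzero one has nonzero gradient somewhere in the open unit ball. We can therefore choose the points one at a time so that each lowers the dimension, until it reaches zero. At the resulting $X$, the differential of $\mu$ is surjective.

If $p<N$, a smooth image of $\Theta$ has measure zero in $\mathbb{R}^N$. Hence $p\ge N$, which is Eq. (5). For fixed $T,H,m$, its left-hand side grows like $n^r$ and its right-hand side like $n^d$, so it fails for large $n$ when $r<d$. ∎
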